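# Garbage Collection for Primary Keys: Tractability Is Undecidable unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their logspace algorithm for consistent query answering, Koutris and Wijsen introduced *garbage sets*, whose deletion from an inconsistent database preserves the consistent answer. They showed that a maximum garbage set always exists, and they computed it for subqueries called M-cycles. We ask for which self-join-free Boolean conjunctive queries the maximum garbage set can be computed efficiently. We show that, unless P = NP, no algorithm can decide from the query whether polynomial time suffices. This holds even for queries with a consistent first-order rewriting. In contrast, first-order definability of the maximum garbage set is decidable for guarded queries, which model a subquery in an arbitrary context. For guarded queries in which no two possibly inconsistent relations have equivalent keys, we obtain an effective dichotomy between FO and NP-complete.

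## 1 Motivation

A *block* of a database is a maximal set of facts with the same relation name and primary-key value. A *repair* picks one fact from each block. The problem CERTAINTY(q) asks whether the Boolean query q holds in all repairs. For q in the class sjfBCQ of self-join-free Boolean conjunctive queries, this problem is in FO, L-complete, or coNP-complete, and the attack graph of q tells which [KW17, KW18].

The logspace algorithm of [KW18] deletes *garbage sets*. Informally, a set of blocks is garbage if it can be repaired so that none of its facts takes part in a match of q, however the other blocks are repaired. Every subquery has a unique maximum garbage set, so garbage collection is a canonical way to shrink an inconsistent database. In [KW18], this set is computed for M-cycles, in logspace and whatever the surrounding query. It is natural to ask what happens for other queries.

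**Definition 1.** For q in sjfBCQ, GARBAGE(q) is the following problem: given a database **db** and a fact A of **db**, does A belong to the maximum garbage set for q in **db**?

This problem is in NP. Some repair falsifies q exactly when the whole database is garbage, so one might expect a variant of the attack graph to determine the complexity. Our main result rules out every effective criterion.

**Theorem 1.** *Unless P = NP, it is undecidable, given q in sjfBCQ, whether GARBAGE(q) is in P. This remains true for queries with an acyclic attack graph, for which CERTAINTY(q) is in FO.*

The proof uses no self-joins, negation or built-in predicates. Its main ingredient is a single M-cycle: once its garbage has been removed, the data are rigid enough to encode tilings.

Our second result shows that the first-order boundary behaves differently. Call a query *guarded* if it has an all-key atom containing all its variables. Collecting the garbage of a subquery in every surrounding query amounts to solving GARBAGE for a guarded query (Section 3). The queries constructed for Theorem 1 are guarded.

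**Theorem 2.** *It is decidable, given a guarded q in sjfBCQ, whether GARBAGE(q) is in FO. If, in addition, no two possibly inconsistent atoms of q have keys that functionally determine each other, then GARBAGE(q) is in FO or NP-complete.*

**Organization.** Sections 2 and 3 cover earlier work and definitions, and Section 4 outlines the main proof. Section 5 develops general tools, Section 6 the combinatorial core, and Section 7 the query that proves Theorem 1. Section 8 treats Theorem 2. The lemmas are proved in the appendix.

## 2 Related Work

Consistent query answering originates in [ABC99]. Garbage sets were defined in [KW18]. The deletion of blocks with a non-joining fact, and the role of long cycles in the data, already appear in [Wij13]. Other pruning methods are used in [MRT15, FKOW23]. To our knowledge, the complexity of the maximum garbage set has not been studied beyond M-cycles.

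In the language of satisfiability, garbage sets are the domains of *autarkies* [MS85], and their removal leaves the *lean kernel*. Kullmann [Kul11] develops this theory for non-Boolean variables, and we borrow the terminology. Detecting autarkies is NP-complete for arbitrary formulas; see, e.g., [MT]. Here the formulas are generated by one fixed query.

Several of our tools have precedents. Lemma 3 uses exchanges of facts within a block, in the style of [KW17, FPSS23], and its certain embeddings are related to the ∀embeddings of [AW24]. The product encoding in Section 8 comes from the hardness proofs of [Wij13, KW17]. Lutz and Wolter [LW17] used tilings to show that tractability is undecidable for certain ontologies, unless P = NP.

Digraphs whose directed cycles all have the same length or weight are studied in [Sey24, BCS26]. Lemma 7 uses the idea of their circular drawings, in which every directed cycle winds once around the origin.

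## 3 Preliminaries

We use the framework of [KW18].

**Queries and databases.** A query in sjfBCQ is a finite set of atoms with distinct relation names. Key positions are underlined. For an atom F, key(F) and vars(F) are its sets of key variables and of all variables. Relations of *mode c* must be consistent in every input, while those of *mode i* may be inconsistent. We write 𝒦(q) for the set of functional dependencies (FDs) key(F) → vars(F) with F ∈ q.

Distinct facts of one block are *siblings*. An *embedding* is a valuation θ over vars(q) with θ(q) ⊆ **db**. We identify it with the set θ(q).

**Autarkies and the kernel.** A *selection* is a consistent subset r of **db**. It *kills* the siblings of its facts, and every embedding containing such a sibling. All other embeddings are *alive*. A selection is an *autarky* if it kills every embedding that contains one of its facts.

For p ⊆ q, a *garbage set for p* is the union of the blocks met by an autarky consisting of p-facts. This restates [KW18, Definition 5]. Garbage sets for p are closed under union, and after deleting the maximum one, no nonempty one remains [KW18, Lemmas 4 and 6].

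The *kernel* of **db** is the complement of the maximum garbage set for q. A database is *lean* if it equals its kernel. A fact is *inert* if it is in the kernel or has no sibling. No autarky kills an inert fact.

**Lemma 1.**
1. *The kernel is the largest lean union of blocks. Hence deleting blocks outside the kernel does not change it.*
2. *A fact is in the kernel if and only if it lies in an embedding whose facts are all inert. Every such embedding is included in the kernel.*
3. *Let U be a union of blocks such that the embeddings meeting U have only inert facts outside U. Then the part of the kernel in U depends only on U and the intersections of the embeddings with U.*

**Guards.** A *guard* of q is an atom that contains all variables of q and has only key positions. Its relation is always consistent, so we give it mode c.

The garbage sets for p ⊆ q depend only on the p-facts and the restrictions of the embeddings to vars(p). These restrictions are first-order definable and can be stored in a guard for p. Thus, by Lemma 1(3), a fresh guard is the hardest context for p.

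**Attack graph.** Let F⁺ be the closure of key(F) under the FDs of all atoms that differ from F or have mode c. In a guarded query, the usual definition of attack simplifies:

> F *attacks* G ≠ F if vars(F) ⊄ F⁺ and key(G) ⊄ F⁺.

Atoms of mode c attack nothing. An attack is *strong* if 𝒦(q) ⊭ key(F) → key(G), and a cycle is strong if it contains a strong attack. We use the following results [KW17, Theorem 3.2 and Lemma 3.6]. If the attack graph is acyclic, then CERTAINTY(q) is in FO. If it has a cycle, then it has a cycle of length 2, and the same holds for strong cycles.

**Tilings.** A *tiling system* 𝒯 consists of a finite set T of tiles, relations Hor, Ver ⊆ T², and tiles $t_{in}, t_{out}$. A *solution* is a map f : [n] × [m] → T, for some n and m, such that:

- $f(1,1)=t_{in}$ and $f(n,m)=t_{out}$;
- all pairs (f(i,j), f(i+1,j)) are in Hor; and
- all pairs (f(i,j), f(i,j+1)) are in Ver.

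Solvability is undecidable, by the standard encoding of halting computations; see [vEB97]. We require n to be even. This is harmless, since every tile can be split into a left and a right half.

## 4 The Main Theorem and an Outline of Its Proof

Theorem 1 follows immediately from the next statement.

**Theorem 3 (Main Theorem).** *From a tiling system 𝒯, one can compute a guarded q in sjfBCQ, with an acyclic attack graph and no atom of mode c except the guard, such that:*

- *if 𝒯 is solvable, then GARBAGE(q) is NP-complete; and*
- *if 𝒯 is unsolvable, then GARBAGE(q) is in P.*

To see why garbage collection can be harder than certainty, consider

$$q_{ex}=\{A(\underline{x},y),\ R(\underline{x,u},y),\ S(\underline{x,w},y),\ E(\underline{x,y,u,w})\}.$$

The key of A prevents R and S from attacking each other. However, no autarky touches an A-block in the kernel. For the remaining blocks, such a block behaves as if it had no key constraint, and a strong cycle between R and S emerges.

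The main construction lets an M-cycle $R_1(\underline{y_1},y_2),\dots,R_k(\underline{y_k},y_1)$ play the role of A. In the kernel, its facts form a digraph without elementary cycles longer than k. The other inconsistent atoms then operate on a colored graph, called a *network*, whose shape is restricted by this property.

If the part of the network that these atoms use is a forest, garbage can be collected by propagation. If it has a cycle, then the absence of long cycles in the digraph forces this cycle to have chords. FDs force the chords to be the rungs of a ladder, and the colors of the rungs to spell a solution of 𝒯. Conversely, two copies of a solution's ladder suffice to encode 3SAT.

## 5 Wires and Unattacked Atoms

### 5.1 Wires

Both of our NP-hardness proofs use the same gadget.

**Definition 2.** A *wire* between facts A and B consists of embeddings $\theta_1,\dots,\theta_s$ and two-fact blocks $\{X_i,Y_i\}$ for 1 ≤ i < s. Putting $Y_0=A$ and $X_s=B$, we require that $\theta_i$ contains $Y_{i-1}$ and $X_i$, and that its other facts are inert.

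Let φ be a 3CNF formula without tautological clauses, in which each variable occurs with both signs. A database *encodes* φ if it contains:

- a block $\{A_0\}$;
- for each clause C, a block consisting of a fact $A_C$ and one fact per literal of C; and
- a wire between $A_0$ and each $A_C$, and a wire between any two facts for complementary literals.

All these blocks, including those of the wires, must be distinct, and their facts must occur in embeddings only as prescribed by the wires.

**Lemma 2.** *If a database encodes φ, then $A_0$ is outside the kernel if and only if φ is satisfiable.*

### 5.2 Unattacked Atoms

Let q be guarded, and let F be an unattacked atom of mode i. Put K = key(F), and let Z be the closure of K under 𝒦(q). List the atoms whose key is included in Z as $F_1=F,F_2,\dots,F_m$ so that

$$\mathrm{key}(F_j)\subseteq Z_{j-1},\qquad\text{where } Z_0=K \text{ and } Z_j=Z_{j-1}\cup \mathrm{vars}(F_j).$$

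**Definition 3.** An embedding θ is *certain* if every repair includes an embedding that agrees with θ on K. A set P of valuations is *complete* if, for every j and all s, t ∈ P that agree on key($F_j$), some member of P agrees with s on $Z_{j-1}$ and with t on vars($F_j$).

If the attack graph is acyclic, certain embeddings are first-order definable: restrict the guard to the facts that agree with θ on K, and apply the rewriting of CERTAINTY(q).

**Lemma 3.** *In the above setting:*
1. *every embedding included in the kernel is certain;*
2. *if θ is certain, then $\theta(F_1),\dots,\theta(F_m)$ are in the kernel; and*
3. *the set of certain embeddings is complete.*

As a consequence, an acyclic attack graph does not make garbage collection any easier.

**Lemma 4.** *From a guarded q, one can compute a guarded q′ with an acyclic attack graph and no atom of mode c except the guard, such that GARBAGE(q) many-one reduces to GARBAGE(q′), and GARBAGE(q′) Turing reduces to GARBAGE(q), both in polynomial time.*

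## 6 Networks and Ladders

Fix a tiling system 𝒯.

### 6.1 Colors

A *label* is a tuple (t, α, β, ε) with t ∈ T, α, β ∈ {0,1}, and ε ∈ {first, middle, last}. We require α = 1 for first labels and α = 0 for last labels. Informally, α and β are the parities of the column and of the line.

The *rung colors* are the labels and two further colors, start and end. A label has *parity* α, start has parity 0, and end has parity 1. Let $\Lambda_i$ be the set of rung colors of parity i. The successor relation ▷ is given by:

- start ▷ ($t_{in}$, 1, 1, first);
- (t, α, β, ε) ▷ (t′, 1−α, β, ε′) if ε ≠ last, ε′ ≠ first, and (t,t′) ∈ Hor;
- (t, 0, β, last) ▷ (t′, 1, 1−β, first);
- ($t_{out}$, 0, β, last) ▷ end.

An ordered pair of labels (t, α, β, ε), (t′, α, 1−β, ε′) is a *clash* if (t,t′) ∉ Ver or exactly one of the two labels is last.

There are also four *rail colors*: the upper colors $u_0,u_1$ and the lower colors $l_0,l_1$. The six colors $u_0,u_1,l_0,l_1$, start, end are called *working* colors.

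**Definition 4.** A *cell* is a 4-cycle colored $\sigma,u_i,\sigma',l_i$ in cyclic order, where σ ▷ σ′ and i is the parity of σ. Its σ-edge is its *left rung*, and its σ′-edge is its *right rung*.

The *ladder* of a word start = $\sigma_0 \triangleright\sigma_1\triangleright\dots\triangleright\sigma_{L+1}$ = end has upper nodes $a_0,\dots,a_{L+1}$ and lower nodes $b_0,\dots,b_{L+1}$. The edges $a_jb_j$, $a_ja_{j+1}$ and $b_jb_{j+1}$ have colors $\sigma_j$, $u_{j \bmod 2}$ and $l_{j \bmod 2}$, respectively. For 1 ≤ j ≤ L, we say that $b_j$ *carries* $\sigma_j$.

### 6.2 Networks

The *attributes* are $z,\zeta,h_0,h_1,w_0,w_1$, and one attribute ⟨S⟩ for each nonempty set S of colors. For a set S of labels, [S] abbreviates $\langle S\cup\{u_0,u_1\}\rangle$. We omit set braces inside ⟨ ⟩ and [ ].

**Definition 5.** A *network* is a finite relation over these attributes that satisfies the following FDs.

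- **(N0)** z determines every attribute, and ⟨c⟩ → ⟨S⟩ for c ∈ S.
- **(N1)** ⟨c⟩, ⟨S⟩ → z if c ∉ S, |S| ≤ 3, and S ∪ {c} is not the color set of a cell.
- **(N2)** $\langle u_0,u_1,l_0,l_1\rangle,\langle\Lambda_0\cup\Lambda_1\rangle\to z$.
- **(N3)** $\langle\Lambda_0\cup\{c\}\rangle,\langle\Lambda_1\cup\{c'\}\rangle\to\zeta$ whenever $\{c,c'\}=\{u_i,l_i\}$. Also $\zeta,\langle u_i,l_{i'}\rangle\to z$ for all i, i′.
- **(N4)** For labels σ = (t, α, β, ε) ▷ σ′, the pair $[\sigma,\sigma'],\langle l_\alpha\rangle$ determines $w_\beta$. If ε ≠ last, it also determines $w_{1-\beta}$ and $h_\alpha$.
- **(N5)** $[\text{first labels}],w_\beta\to h_0$ for β = 0, 1.
- **(N6)** $[\text{labels of parity }\alpha],h_{1-\alpha}\to h_\alpha$ for α = 0, 1.
- **(N7)** $[\sigma,\sigma'],h_0,h_1,w_\beta\to z$ for each clash (σ, σ′) with σ = (t, α, β, ε).

The tuples of a network are its *nodes*. A *c-class* is a maximal set of nodes that agree on ⟨c⟩. Distinct nodes of a c-class are joined by an *edge of color c*. By (N0), nodes connected by a path with colors in S agree on ⟨S⟩. Informally, (N1)–(N3) govern the shape of this graph, and (N4)–(N7) check a tiling.

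The *incidence graph* of a network is the bipartite graph that joins each node to its c-class, for each of the six working colors c. Classes of different colors count as different vertices.

### 6.3 Short Networks

A *round* is the sequence of colors

$$u_0,\ l_1,\ \text{all rung colors},\ l_0,\ u_1,\ \text{all rung colors},$$

with the rung colors in some fixed order. Let $c_1,\dots,c_k$ consist of nine consecutive rounds. Indices are taken modulo k.

**Definition 6.** The *layered graph* of a network has, in layer j, one vertex for each $c_j$-class. For each node x and each j, it has a directed edge from the class of x in layer j to the class of x in layer j+1. The network is *short* if this digraph has no elementary cycle longer than k.

A *net* is a triangle with one pendant neighbor attached to each of its nodes.

**Lemma 5.** *A short network has no induced cycle of length at least 5, no induced 4-cycle with two alternating colors, and no induced net.*

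**Lemma 6.** *If the incidence graph of some short network has a cycle, then 𝒯 is solvable.*

For the converse, read a solution of 𝒯 line by line to obtain a word of labels. Take two copies of its ladder, and join the four nodes of the two start rungs pairwise by edges of color start. Call the result a *double ladder*.

**Lemma 7.** *The double ladder of a solution of 𝒯 is the colored graph of a short network.*

## 7 Garbage Sets for the Tiling Query

The variables of the query $q_{\mathcal T}$ are the attributes, a variable v, variables $y_1,\dots,y_k$, and a variable $e_c$ for each working color c. Its atoms are:

- $R_j(\underline{y_j},y_{j+1})$ for 1 ≤ j ≤ k, of mode i;
- $G_c(\underline{v,\langle c\rangle,e_c},z)$ for each working color c, of mode i;
- for each FD X → x of Definition 5, an atom of mode c expressing v, X → x;
- for each j, atoms of mode c expressing $v,y_j\to\langle c_j\rangle$ and $v,\langle c_j\rangle\to y_j$; and
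- a guard.

The *R-graph* of a database has an edge from (j, a) to (j+1, b) for each fact $R_j(\underline a,b)$. Its vertices with outgoing edges correspond to the R-blocks. Every embedding contains a k-cycle of this graph.

The embeddings with a fixed value of v, projected on the attributes, form a network. The layered graph of this network is isomorphic to a subgraph of the R-graph.

Call an embedding *safe* if none of its G-facts has a sibling.

**Lemma 8.** *Suppose that every R-fact lies in an embedding, that the R-graph has no elementary cycle longer than k, and that each of its k-cycles lies in a safe embedding. Then all R-facts are in the kernel.*

**Lemma 9.** *If 𝒯 is unsolvable, then GARBAGE($q_{\mathcal T}$) is in P.*

**Lemma 10.** *If 𝒯 is solvable, then GARBAGE($q_{\mathcal T}$) is NP-hard.*

*Proof of Theorem 3.* Apply Lemma 4 to $q_{\mathcal T}$, which is computable from 𝒯. The two cases follow from Lemmas 9 and 10. Membership in NP holds because an autarky can be checked in polynomial time. ∎

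## 8 First-Order Garbage Collection

Let q be guarded, with variable set V. In this section, a *relation* is a finite set of valuations over V, called its rows. The following procedure repeatedly removes the atoms handled by Lemma 3 and records which FDs survive their removal.

Let $q_0=q$, and let $\mathcal C_0$ be the class of relations that satisfy the FDs of the atoms of mode c. As long as $q_n$ has an atom of mode i and an acyclic attack graph, do the following.

1. Choose an unattacked atom F of mode i, and define $F_1,\dots,F_m$ as in Section 5.2.
2. Let $\mathcal C_{n+1}$ consist of all subsets of complete members of $\mathcal C_n$.
3. Obtain $q_{n+1}$ by deleting the atoms of mode i among $F_1,\dots,F_m$, and adding an atom of mode c for each FD that holds throughout $\mathcal C_{n+1}$.

The procedure stops because each iteration removes an atom of mode i. The *product* of two relations has a row x ↦ (s(x), t(x)) for each pair of rows s, t.

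**Lemma 11.** *Each $\mathcal C_n$ is closed under subsets, products, and renaming of values within columns. If Y ⊊ V is closed under the FDs of the atoms of mode c in $q_n$, then $\mathcal C_n$ contains a relation of two rows that agree exactly on Y. The queries $q_n$ are computable, and $\mathcal K(q)\models\mathcal K(q_n)$.*

**Lemma 12.** *If the final query has no atom of mode i, then GARBAGE(q) is in FO.*

**Lemma 13.** *If the attack graph of the final query has a cycle, then GARBAGE(q) is not in FO. If it has a strong cycle, then GARBAGE(q) is NP-complete.*

**Example.** For the query $q_{ex}$ of Section 4, the first iteration removes A, and every relation is complete. Then R and S form a strong cycle, so GARBAGE($q_{ex}$) is NP-complete. If we add an atom $A'(\underline x,y)$, completeness implies x → y. No attacks remain, and the problem is in FO.

*Proof of Theorem 2.* Lemmas 11–13 give the decision procedure. Suppose that GARBAGE(q) is not in FO. Then the final query has an attack cycle of length 2, whose atoms are atoms of mode i in q. If this cycle is not strong, then by Lemma 11 their keys determine each other under 𝒦(q). Under the additional hypothesis, the cycle is therefore strong, and Lemma 13 applies. ∎

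## 9 Conclusion

Consistent query answering for sjfBCQ has an effective complexity classification. Unless P = NP, the collection of maximum garbage sets has none, although its first-order boundary is decidable for guarded queries.

Two questions remain open. Theorem 3 does not exclude that every problem GARBAGE(q) is in P or NP-complete; it shows that such a dichotomy cannot be effective if P ≠ NP. We also do not know whether first-order definability is decidable without a guard.

## A Proofs of Section 3

*Proof of Lemma 1.* (1) The kernel is lean by [KW18, Lemma 6]. If U is a union of blocks, then the restriction of an autarky to U is an autarky of the database U. So no autarky meets a lean U.

(2) A fact that lies in no embedding is an autarky by itself. Since the kernel is lean, each of its facts lies in an embedding included in the kernel. Conversely, an embedding of inert facts is alive under every autarky. No autarky selects or kills any of its facts, so it is included in the kernel.

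(3) An autarky can kill an embedding that meets U only through a fact of U. Hence the restriction of an autarky to U is again an autarky of **db**. Whether a subset of U is an autarky depends only on the stated data. ∎

## B Proofs of Section 5

*Proof of Lemma 2.* Suppose an autarky contains the end $Y_0$ of a wire. It must kill $X_1$, hence contain $Y_1$, and so on, until it kills the other end. The same holds in the opposite direction. An autarky containing $A_0$ therefore kills each $A_C$. It selects a literal in each clause, and never two complementary ones, so φ is satisfiable.

Conversely, given a satisfying assignment, select $A_0$ and one true literal per clause. If one end of a wire is selected, the other end is killed. In such a wire, select all $Y_i$ if the selected end is $Y_0$, and all $X_i$ otherwise. The result is an autarky. ∎

*Proof of Lemma 3.* We start with items 2 and 3. Let θ be certain, and take a repair containing $\theta(F_1),\dots,\theta(F_{j-1})$. It includes an embedding μ that agrees with θ on K. By consistency, μ contains these j−1 facts, one after the other. So μ agrees with θ on $Z_{j-1}$, and $\mu(F_j)$ is the repair's fact in the block of $\theta(F_j)$. This fact can be prescribed freely, and μ is certain. Item 3 follows.

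Suppose an autarky r meets the block of $\theta(F_j)$, with j minimal. Then we can choose the repair to include r. Now μ is alive and contains a fact of r, a contradiction. This proves item 2.

For item 1, every repair of **db** includes a repair of the kernel, so we may assume that **db** is lean. As F is unattacked, every atom G satisfies

$$\mathrm{vars}(G)\subseteq G^+\quad\text{or}\quad K\subseteq G^+. \tag{1}$$

Call G *low* if 𝒦(q) ⊭ key(G) → K.

**Step 1: blocks of low atoms are singletons.** For low G, (1) gives vars(G) ⊆ G⁺, and the derivation uses only low atoms. Let r select one fact from each non-singleton block of a low atom, so that the number of alive embeddings is minimal.

Suppose an alive θ contains a fact θ(G) of r. Replace this fact by a sibling, which kills θ. Any embedding μ that becomes alive contains the sibling, so it agrees with θ on key(G). The pair θ, μ satisfies the FD of each low H ≠ G, because neither θ(H) nor μ(H) is killed. Hence θ(G) = μ(G), which is absurd. So the replacement decreases the number of alive embeddings, a contradiction. Thus r is an autarky, and it is empty by leanness.

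**Step 2: no block is shared.** Call a block *shared* if it is not a singleton and meets two embeddings with different K-values. Let r select one fact from each shared block. A K-value is *exposed* if some alive embedding with that value meets a shared block. A *switch* replaces a selected fact θ(G) of an alive embedding θ by a sibling.

A switch exposes no new value. Indeed, let μ become alive, and suppose that μ and θ differ on K. A block containing distinct facts θ(H) and μ(H) is then shared. This is impossible for H ≠ G, because neither fact is killed. So θ and μ agree on G⁺. They differ on vars(G), so (1) makes them agree on K, a contradiction.

Now fix an exposed value a. Order the embeddings whose K-value is not a. The *target* of a shared block is its fact in the first of these embeddings that meets the block.

Let θ witness that a is exposed, and let μ be the first of the ordered embeddings that meets a shared block of θ. By Step 1, θ and μ agree on the key of an atom that is not low. Since they differ on K, they contain siblings θ(H) and μ(H) for some H. This block is shared, and its target is μ(H) by the choice of μ. Switch θ(H) to the target.

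Each such switch increases the number of selected targets, so eventually a is no longer exposed. After treating all values, r is an autarky. By leanness, there are no shared blocks.

**Step 3.** Suppose an embedding θ is not certain. Take a repair that includes no embedding with K-value a = θ[K]. Keep its facts in the block of θ(F) and in all non-singleton blocks that meet an embedding with K-value a. This nonempty selection kills all embeddings with K-value a. By Step 2, no other embedding meets its blocks. It is therefore an autarky, contradicting leanness. ∎

*Proof of Lemma 4.* We apply two transformations.

**Removing mode c.** Replace each atom N of mode c, except the guard, by two copies N′, N″ of mode i. Duplicating a consistent relation preserves the kernel, by Lemma 1.

Conversely, two facts $N'(\underline a,b)$ and $N''(\underline a,b')$ with b ≠ b′ form an autarky. Repeatedly delete the blocks of such facts, and the blocks of facts that lie in no embedding. This preserves the kernel and leaves two equal, consistent relations.

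**Removing attack cycles.** Let V be the variable set of the resulting query. Add fresh variables x, x′ to the key of every atom, and then add an atom $A(\underline x,V)$ of mode i. Only A can attack, so the attack graph is acyclic. Lemma 3 applies with F = A and m = 1.

Given a database for the new query, delete the guard facts that do not belong to certain embeddings. The kernel is unchanged, and all A-facts in embeddings are now in the kernel. The other relations split, by the values of (x, x′), into databases for the old query. By Lemma 1(3), these can be solved separately.

Conversely, place a database for the old query at x = x′ = 0. For each of its embeddings θ, add $A(\underline 0,\theta(V))$ and a copy of θ with x = 0 and a private value of x′. Every embedding is now certain, so the A-facts are inert. Lemma 1(3) concludes the proof. ∎

## C Proofs of Section 6

*Proof of Lemma 5.* Place n ≥ 2 tokens on nodes. At step j = 1, …, k, each token may move within its $c_j$-class, so it traces a path in the layered graph. Suppose that between steps the tokens always occupy distinct, non-adjacent nodes, and that at the end they have been permuted cyclically. Then their paths concatenate to an elementary cycle of length nk, which contradicts shortness.

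Every color occurs in each round, so a token can cross any one edge per round. It suffices to give a suitable motion of at most nine rounds in each case.

- *A 4-cycle with alternating colors c, c′.* Put tokens on opposite nodes. Move both simultaneously along c, and then along c′.
- *A 5-cycle with nodes 0, …, 4.* Move two tokens through the positions (0,2), (0,3), (1,3), (1,4), (2,4), (2,0).
- *A longer cycle.* Cut it into at least two arcs of lengths in {3, 4, 5}, and put a token at the beginning of each. In each round, every token that has not reached the end of its arc advances by one edge. The gaps between consecutive tokens are at least 3 between rounds, and at least 2 during a round.
- *A net.* Put tokens on two pendant nodes. Move the first to the third pendant node. Move the second to the initial position of the first. Finally, move the first to the initial position of the second. Each trip takes three rounds and avoids the neighborhood of the waiting token. ∎

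*Proof of Lemma 6.* By (N1), every edge has only one color, and no triangle has three colors. Since classes are cliques, every triangle is monochromatic.

**Induced 4-cycles are cells.** Consecutive edges of such a cycle have different colors. By Lemma 5, some color occurs exactly once. By (N1), the colors are the four colors of a cell. If the two rail edges were consecutive, two opposite nodes would violate (N2). So the cycle is a cell.

Take a shortest cycle of the incidence graph. Its nodes form a cycle W of working edges, in which consecutive edges have different colors. By the first paragraph of this proof, W has length at least 4. By minimality, it has no working chord, so the color of every chord is a label. Let Γ be the graph induced on the nodes of W.

**Γ has no triangle.** A triangle $x_1x_2x_3$ contains a chord, so its color is a label. Each $x_i$ has two edges on W, with distinct working colors.

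There are four ways to discard one color from $\{u_0,l_0\}$ and one from $\{u_1,l_1\}$. Each $x_i$ loses both its edges on W in at most one of these ways. Hence we can choose edges $x_ix_i'$ of W, for i = 1, 2, 3, no two of which have the colors $u_j$ and $l_j$ for the same j.

The node $x_i'$ is outside the triangle. It is adjacent to no other node of the triangle, because triangles are monochromatic. In particular, the three nodes $x_i'$ are distinct. If $x_i'$ and $x_j'$ were adjacent, then $x_ix_i'x_j'x_j$ would be an induced 4-cycle, hence a cell with rung $x_ix_j$. Our choice of colors excludes this. So the six nodes induce a net, contradicting Lemma 5.

**Γ contains a ladder.** Draw W as a convex polygon, and dissect it by a maximal set of non-crossing chords. Each face is an induced cycle. It therefore has length 4 and is a cell. Chords are rungs, so a face has at most two chords, on opposite sides. Thus the faces form a path.

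Let xy be the common rung of two consecutive cells, and let xx′ and xx″ be their rail edges at x. By the first part of (N3), opposite nodes of a cell agree on ζ. Both x′ and x″ are opposite to y, so they agree on ζ. If one of xx′, xx″ were upper and the other lower, the second part of (N3) would give x′ = x″.

So the two edges are both upper or both lower. Their colors differ, so their indices differ. Since the left rung of a cell is the one whose parity equals the rail index, xy is the left rung of one cell and the right rung of the other.

The rung colors therefore form a ▷-chain. The two outermost rungs lie on W, so their colors are start and end. We have found a ladder.

**The ladder spells a solution.** By the definition of ▷, its labels split into lines, each running from a first label to a last label. The lines respect Hor, the first tile is $t_{in}$, and the final tile is $t_{out}$. For every set S of labels, the lower nodes carrying labels in S agree on [S], since they are connected through their rungs and the upper rail.

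Consider two consecutive lines, where the earlier one has line parity β. Let $x_1,x_2,\dots$ and $x_1',x_2',\dots$ be their lower nodes. By (N4), all these nodes agree on $w_\beta$. By (N5) and (N6), $x_1$ and $x_1'$ agree on $h_0$ and $h_1$.

Suppose $x_i$ and $x_i'$ agree on $h_0,h_1$ and neither is last. By (N4), $x_{i+1}$ and $x_{i+1}'$ agree on $h_{i \bmod 2}$. By (N6), they then agree on both $h_0$ and $h_1$.

As $x_i\neq x_i'$, (N7) shows that their labels never clash. So the two lines have the same length and respect Ver. ∎

*Proof of Lemma 7.* We assign attribute values as follows.

- z identifies the node.
- ⟨S⟩ is the node's connected component under the edges with colors in S.
- In both ladders, $\zeta(a_j)=j \bmod 2$ and $\zeta(b_j)=(j+1) \bmod 2$.
- The lower node for column i and line j has $h_\alpha=i$, $h_{1-\alpha}=i-1$, $w_\beta=j$ and $w_{1-\beta}=j-1$, where α = i mod 2 and β = j mod 2.
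- All other nodes have private values of $h_0,h_1,w_0,w_1$.

**The FDs hold.** (N0) is immediate. (N2) holds because a rail meets a rung, or the start clique, in at most one node.

A violation of (N1) yields an elementary cycle with at most four colors, one of which occurs exactly once. Such a cycle is not inside the start clique, so it uses a rail edge. Between two consecutive rungs, it uses both rail edges or neither. It cannot do so in two consecutive cells of a ladder, since it would then have four rail colors and a rung color. Hence it has all four colors of a cell, and (N1) does not apply.

For (N3), a component of $\Lambda_0\cup\{c\}$ and a component of $\Lambda_1\cup\{c'\}$ meet in at most one node or in two opposite nodes of a cell. Opposite nodes agree on ζ. The nontrivial components of $\{u_i,l_{i'}\}$ are single edges, whose ends differ on ζ.

For a set S of labels, a nontrivial [S]-component consists of one upper rail and the lower nodes of the same ladder that carry labels in S. Distinct nodes satisfying the premise of (N4) are thus consecutive lower nodes, which by parity carry σ and σ′ in this order. They agree as required.

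Distinct nodes satisfying a premise of (N5)–(N7) agree on some h- or w-attribute, so both carry labels. Then (N5) and (N6) are immediate. In (N7), the two nodes lie in the same column of one ladder and agree on $w_\beta$. Being distinct, they carry σ in some line j and σ′ in line j+1. A solution has no such clash.

**The network is short.** We maintain a linear order on the nodes. List the rungs of the first ladder from end to start, followed by those of the second from start to end. Keep the two nodes of each rung consecutive. Initially, each ladder, read from its start outward, appears as

$$b_0,a_0,\ a_1,b_1,\ b_2,a_2,\ \dots$$

The classes of $u_0$ and $l_1$ are then intervals. The classes of rung colors are always intervals.

At a step with a rung color, swap the two nodes of each rung of that color. After one pass through the rung colors, every rung is reversed, and the classes of $l_0$ and $u_1$ are intervals. The second pass restores the initial order.

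Thus the $c_j$-classes are intervals both before and after step j, and they are ordered in the same way at both times. This orders layer j. Two edges from layer j to layer j+1, with distinct tails and distinct heads, preserve these orders.

An elementary cycle of length nk therefore induces an order-preserving cyclic permutation of its n vertices in layer 1. Hence n = 1. ∎

## D Proofs of Section 7

*Proof of Lemma 8.* Every edge of the R-graph lies on a k-cycle, so its connected components are strongly connected. Suppose an autarky selects an outgoing edge at some vertices of a component. At each other vertex of that component, choose the first edge of a shortest path to the set of those vertices.

The selected and chosen edges contain an elementary cycle, and this cycle uses a selected edge. It has length k, so it lies in a safe embedding. That embedding is alive, a contradiction. ∎

*Proof of Lemma 9.* The algorithm has two phases.

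**Phase 1.** Apply the first applicable rule, until none applies.

1. If a fact lies in no embedding, delete its block.
2. If the R-graph has an elementary cycle longer than k, delete the blocks of its edges.
3. If a k-cycle of the R-graph lies in no safe embedding, delete the R-blocks of its component.

Since k is fixed, this takes polynomial time. For rule 2, try each elementary path with k edges, and search for a return path that avoids its inner vertices.

We check that only blocks outside the kernel are deleted. This is clear for rule 1. In rule 2, the edges of the cycle form an autarky, as observed in [KW18]: an alive embedding containing one of them would follow the cycle and close up after k steps.

For rule 3, let O be the k-cycle. Its component is strongly connected, because rule 1 does not apply. Select the edges of O and, at each other vertex of the component, the first edge of a shortest path to O. This kills all embeddings in the component except those containing O.

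For each embedding containing O, select a sibling of one of its G-facts, unless that block already has a selected fact. Two embeddings that contain O and meet the same G-block agree on v. Hence they agree on all ⟨c⟩, and by (N1) on z. They contain the same fact of that block, so both are killed.

Finally, the key of $G_c$ determines $y_j$ whenever $c_j=c$. So every embedding through a selected G-fact lies in the component, and is killed. The selection is an autarky.

**Phase 2.** By Lemma 8, all R-facts are now inert. For each value of v, the associated network is short. By Lemma 6, its incidence graph is a forest. Each $G_c$-block belongs to a c-class of one network, and its facts sit at distinct nodes of that class, given by their z-values.

Define the *bad* G-facts as the least set closed under the following rule:

> A is bad if some embedding contains A, and all siblings of the other G-facts of that embedding are bad.

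This set is computable in polynomial time. No autarky contains a bad fact. Indeed, to kill the witnessing embedding it would have to contain a fact that was declared bad earlier.

Conversely, let A not be bad. Root its tree in the incidence forest at the class of its block, and select A. We extend the selection downward. Every selected fact will be non-bad and will sit at a child of the class of its block.

Let A′ be a selected fact at node x, and let θ be an embedding containing A′. Some other G-fact B of θ has a non-bad sibling B′. The class of B is a child of x, and B′ sits at a child of that class. Select B′, unless its block already has a selected fact. In either case the selected fact does not sit at x, so B is killed. Doing this for all A′ and θ produces an autarky containing A.

So a G-block is in the kernel exactly when all its facts are bad. The remaining blocks are singletons and are decided by Lemma 1(2). ∎

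*Proof of Lemma 10.* Fix the short network D of Lemma 7. Given φ, we construct a database by listing its embeddings; the guard ensures that there are no others.

For each k-cycle of the layered graph of D, take an embedding with the corresponding y-values and private values for all other variables. These embeddings are safe.

Every further embedding is *located at* a node x of D. It has v = 0, the attribute values of x, and $y_j=\langle c_j\rangle(x)$. Its values for the variables $e_c$ are private unless stated otherwise.

The relations of mode c are consistent, and the R-graph is the layered graph of D. By Lemma 8, the R-facts are inert.

A $G_{\mathrm{start}}$-block in the start clique is named by its $e_{\mathrm{start}}$-value. It can have one fact at each of the four nodes of the clique. We use such blocks for $\{A_0\}$ and for the clauses. For a node x of the clique, let x̄ be the other end of its rung.

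Facts at x and x̄ can be joined by a wire as follows. Follow the path of working edges from x along one rail, across the end rung, and back along the other rail to x̄. Create one embedding at each node of the path. For each edge of the path, of color c, give its two embeddings a common fresh $e_c$-value. This creates a two-fact block. Give the first and the last embedding the $e_{\mathrm{start}}$-values of the two facts to be joined.

To join facts at arbitrary distinct nodes x and y of the clique, create a fresh block with facts at x̄ and ȳ, and concatenate two such wires. If both facts sit at x, first pass through a fresh block with facts at x̄ and at some y ∉ {x, x̄}, and continue as before.

The resulting database has polynomial size and encodes φ. Lemma 2 concludes the proof. ∎

## E Proofs of Section 8

*Proof of Lemma 11.* FDs and completeness are preserved by products and renamings, so the closure properties follow by induction.

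The atoms of mode c in $q_n$ imply exactly the FDs that hold throughout $\mathcal C_n$. Let Y be closed under these FDs. For each x ∉ Y, some member of $\mathcal C_n$ has two rows that agree on Y and differ on x. The product of these members has two rows that agree exactly on Y.

An FD holds throughout $\mathcal C_n$ if it holds in all two-row members. For computability, it thus suffices to decide membership in $\mathcal C_n$, which we do by induction on n.

Let $P_0$ be a subset of a complete $Q\in\mathcal C_n$. For j = 1, …, m, obtain $P_j$ from $P_{j-1}$ by adding, for each pair of its rows, one row of Q as required by Definition 3 at index j. We can arrange that $|P_j|\le|P_{j-1}|^2$.

Rows added after step j repeat $Z_j$-projections of older rows. Rows added at step j repeat both a $Z_{j-1}$-projection and a vars($F_j$)-projection of $P_{j-1}$. So no new requirement at index j arises, and $P_m$ is complete. Membership of $P_0$ in $\mathcal C_{n+1}$ is therefore witnessed by a relation with at most $|P_0|^{2^m}$ rows. Up to renaming, there are finitely many candidates.

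Finally, a relation that satisfies $\mathcal K(q_n)$ is complete, with s itself as the required row. By induction, every relation satisfying 𝒦(q) belongs to every $\mathcal C_n$ and satisfies every $\mathcal K(q_n)$. ∎

*Proof of Lemma 12.* We show, by downward induction on n, that the kernel for $q_n$ is first-order definable on databases whose set of embeddings is in $\mathcal C_n$. For n = 0, this covers all databases. For the final query, the kernel is the union of the embeddings, by Lemma 1(2).

For the induction step, let Ω be the first-order definable set of certain embeddings. Delete the guard facts that do not belong to Ω. By Lemmas 1 and 3(1), the kernel is unchanged. By Lemma 3(2), an $F_j$-fact is in the kernel exactly when it lies in a member of Ω. By Lemma 3(3), $\Omega\in\mathcal C_{n+1}$.

Drop the relations of the deleted atoms, and fill the new atoms with projections of Ω. This gives a legal database for $q_{n+1}$ whose set of embeddings is Ω. All facts that were dropped from or added to embeddings are inert. By Lemma 1(3), the two kernels agree on the common relations, and the induction hypothesis applies. ∎

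*Proof of Lemma 13.* For $\Omega\in\mathcal C_n$, put $\mathbf{db}_n(\Omega)=\bigcup_{\theta\in\Omega}\theta(q_n)$. This is a legal database whose set of embeddings is Ω. We write $P^d$ for the d-fold product of P.

**Claim.** *For each $P\in\mathcal C_{n+1}$, there is a relation $P^\circ$ with $P\cup P^\circ\in\mathcal C_n$ and the following property. For all d ≥ 1 and $\Omega\subseteq P^d$, a fact of mode i in $\mathbf{db}_{n+1}(\Omega)$ is in its kernel if and only if it is in the kernel of $\mathbf{db}_n(\Omega\cup(P^\circ)^d)$.*

Let Q ⊇ P be a complete member of $\mathcal C_n$. Obtain $P^\circ$ from Q by giving each row private fresh values outside Z. We may assume Z ≠ V, since otherwise $q_{n+1}$ has no atom of mode i.

By Lemma 11 and by taking powers, $\mathcal C_n$ contains arbitrarily large relations in which any two rows agree exactly on Z. Up to renaming, $P\cup P^\circ$ is a subset of the product of Q with such a relation. So it is in $\mathcal C_n$.

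Every embedding of $\mathbf{db}_n(\Omega\cup(P^\circ)^d)$ is certain. To see this, note that the embeddings have the same Z-projections as the complete relation $Q^d$. Given a repair and the K-value of an embedding, apply completeness for j = 1, …, m. This yields a row of $Q^d$ with that K-value whose $F_j$-facts are all in the repair. The other facts of the corresponding row of $(P^\circ)^d$ have a private key value, so they are in the repair too.

By Lemma 3(2), all $F_j$-facts are inert. For the other atoms, the rows of $(P^\circ)^d$ share no block with those of Ω. The claim follows from Lemma 1(3).

Now let $q_N$ be the final query, and fix $P\in\mathcal C_N$. Applying the claim N times reduces GARBAGE($q_N$), for facts of mode i in databases $\mathbf{db}_N(\Omega)$ with $\Omega\subseteq P^d$, to GARBAGE(q). The reduction adds $2^{O(d)}$ rows, which depend only on d.

Let F and G attack each other in $q_N$. By Lemma 11, $\mathcal C_N$ contains two-row relations $B_1$ and $B_2$ whose rows agree exactly on F⁺ and on G⁺, respectively.

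**Not in FO.** Take $P=B_1\times B_2$. The rows of $P^d$ are indexed by pairs (α, β) of d-bit strings. All atoms other than F and G have singleton blocks. By the definition of attack, the row (α, β) contributes facts that can be identified with $F(\underline\beta,\alpha)$ and $G(\underline\alpha,\beta)$.

So Ω is an arbitrary bipartite graph, with blocks as vertices and embeddings as edges. In an autarky, whenever a vertex selects an edge, the other end selects a different edge. A block is therefore garbage exactly when its component has a cycle.

Parity reduces to this property. Take two parallel paths that cross over at each input bit equal to 1. Attach a 4-cycle to one final vertex, and ask about one initial vertex. With d logarithmic in the input length, each fact of the resulting database for q is a constant or a disjunction of input literals. A first-order definition would give constant-depth, polynomial-size circuits for parity, which do not exist [FSS84].

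**NP-hardness.** Suppose the attack from F to G is strong. Let $B_3\in\mathcal C_N$ have two rows that agree exactly on the closure of key(F) under $\mathcal K(q_N)$. This closure includes vars(F) but not key(G).

Take $P=B_1\times B_2\times B_3$. The row (α, β, γ) contributes $F(\underline\beta,\alpha)$ and $G(\underline{\alpha,\gamma},\beta)$, and its other facts have no siblings.

Use F-blocks for $\{A_0\}$ and the clauses, and give each of their facts its own α-value. To join $F(\underline\beta,\alpha)$ and $F(\underline{\beta'},\alpha')$ by a wire, take a fresh string e and add the rows

$$(\alpha,\beta,e),\quad(\alpha,e,e),\quad(\alpha',e,e),\quad(\alpha',\beta',e).$$

This encodes φ with d = O(log |φ|). By Lemma 2 and the claim, GARBAGE(q) is NP-hard. ∎
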